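# On the Largest Possible Gain from a Data-Dependent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel regression (KR) with the best fixed kernel is the best linear predictor, while KR with the best data-dependent kernel is the posterior mean. Their risks agree for Gaussian priors and can have infinite ratio in general. We determine the largest possible ratio for centered log-concave priors: with $n$ training points, it is exactly $n+1$. The result rests on a sharp comparison of linear and nonlinear prediction for log-concave random vectors, for which we also find every case of equality. The extremal laws are exponential measures on convex cones.

## 1 Introduction

Simon (2022) observed that, if the kernel may be chosen after the labels are seen, KR can reproduce the posterior mean. No predictor does better, so what remains open is the size of the gain. As that note points out, there is none under a Gaussian process prior, and there may be some under other priors. We settle the question for log-concave priors, which include Gaussian processes with convex shape constraints and random series with Laplace, uniform or exponential coefficients.

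Linear and nonlinear estimators have mostly been compared under worst-case criteria. Linear rules are nearly optimal in many such problems with Gaussian noise (Donoho, 1994; Juditsky and Nemirovski, 2018) and, for linear functionals, with log-concave noise (Foucart and Paouris, 2023). Closer to our setting, Bobkov and Madiman (2011) compare the entropy of log-concave and Gaussian processes, and Krieg et al. (2026) prove average-case lower bounds for inputs uniform on a convex body. The basic example of a large nonlinear gain is classical: to locate an exponential distribution, the sample minimum is far better than the sample mean (see Pitman, 1939). We show that no log-concave law, however dependent its coordinates, improves on this example. We know of no earlier determination of the sharp constant or its extremizers.

Our proof takes a law that maximizes the gain and shaves a thin layer off its support. For a suitable choice of layer, maximality bounds the nonlinear residual on the boundary by the linear residual. The latter is controlled by a matrix estimate from the recent preprint of Liu, Lu, Sun and Yang (2026) on Dar's conjecture. We use their estimate as a cited result, and we follow them in pairing it with a variational argument.

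Section 2 fixes notation, Section 3 contains the results and the main argument, and Section 4 concludes. The equality cases and three lemmas are proved in the appendices.

## 2 Preliminaries

A target $f$ is drawn from a prior $\mu_f$. Independently, training inputs $\mathcal X=(x_1,\dots,x_n)$ and a test input $x$ are drawn i.i.d. from $\mu_x$. The labels are $\mathcal Y=f(\mathcal X)$, and the risk is $\mathbb E(\hat f(x)-f(x))^2$. Following Simon (2022), we compare two predictors:

- **Setting 1:** KR with the prior kernel $\mathbb E[f(x)f(x')]$, which is optimal among fixed kernels. Its risk is $\mathcal E_{\rm prior}$.
- **Setting 2:** KR with the posterior kernel $\mathbb E[f(x)f(x')\mid\mathcal X,\mathcal Y]$, which gives the posterior mean. Its risk is $\mathcal E_{\rm post}$.

A random vector is *log-concave* if it has a log-concave density on some affine subspace. A prior is log-concave if every finite vector of values of $f$ is. We take priors to be centered. Otherwise, our results hold once the prior mean is subtracted from the labels and added back to the prediction.

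For a random pair $(Y,Z)\in\mathbb R^n\times\mathbb R$, define
$$
L=\min_{\ell\text{ affine}}\mathbb E(Z-\ell(Y))^2,\qquad M=\mathbb E(Z-m(Y))^2,\qquad m(y)=\mathbb E[Z\mid Y=y].
$$
Taking $(Y,Z)=(f(\mathcal X),f(x))$ and averaging $L$ and $M$ over the inputs gives $\mathcal E_{\rm prior}$ and $\mathcal E_{\rm post}$.

We put $N=n+1$ and write points of $\mathbb R^N$ as $v=(y,z)$. A law is *isotropic* if it has mean zero and identity covariance. It is *log-affine* if its density on $\mathbb R^N$ is proportional to $e^{-c\cdot v}\mathbf 1_\Omega(v)$, with $c=(c_y,c_z)$ and $\Omega$ closed and convex. A *gauge* is a finite, convex, positively $1$-homogeneous function that is positive away from the origin.

## 3 Prior and Posterior Risks

### 3.1 The Largest Gain

We first state the result for fixed inputs.

**Proposition 1 (Sharp comparison).** *Every log-concave pair $(Y,Z)\in\mathbb R^n\times\mathbb R$ satisfies*
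$$
L\le(n+1)M. \tag{1}
$$
*If $n\ge1$ and $L>0$, equality holds if and only if $Y-\mathbb EY$ has density proportional to $e^{-G}$ for a gauge $G$, and*
$$
Z=\ell(Y)+\sigma\big(G(Y-\mathbb EY)+W\big), \tag{2}
$$
*where $\ell$ is affine, $\sigma\ne0$, and $W$ is a standard exponential variable independent of $Y$.*

Random inputs might be expected to destroy the special structure in (2). In fact they do not lower the constant.

**Proposition 2 (Largest gain from adaptation).** *For every centered log-concave prior and every $\mu_x$,*
$$
\mathcal E_{\rm post}\ \ge\ \frac{\mathcal E_{\rm prior}}{n+1}.
$$
*For each $n\ge1$, the constant $n+1$ is best possible, even when $\mu_x$ is uniform on $[0,1]$.*

**Proof of Proposition 2.** The bound is (1) averaged over the inputs.

For sharpness, take $\Lambda>1$ and independent standard exponentials $\mathbf W=(W_0,\dots,W_n)$. Let $f$ be the polynomial of degree at most $n$ with $f(\Lambda+j)=W_j-1$ for $0\le j\le n$. This prior is centered and log-concave. For distinct inputs, put
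$$
P(x)=\prod_{i=1}^n(x-x_i),\qquad \theta_j=P(\Lambda+j)>0.
$$
The labels determine $f$ up to a multiple of $P$, and hence $\mathbf W$ up to a multiple of $\theta$.

The variable $s=\min_jW_j/\theta_j$ is exponential with rate $\sum_j\theta_j$. By memorylessness it is independent of $\mathbf W-s\theta$, which carries the same information as the labels. Since $f(x)-sP(x)$ is a function of the labels,
$$
M=P(x)^2\Big/\Big(\sum_j\theta_j\Big)^2 .
$$
Next, $s'=\theta\cdot(\mathbf W-\mathbf 1)/|\theta|^2$ is centered and uncorrelated with the labels, and $f(x)-s'P(x)$ is linear in them. Thus $L=P(x)^2/|\theta|^2$. For almost all inputs,
$$
\frac LM=\frac{(\sum_j\theta_j)^2}{\sum_j\theta_j^2}\ge(n+1)\frac{\min_j\theta_j}{\max_j\theta_j}\ge(n+1)\Big(\frac{\Lambda-1}{\Lambda+n}\Big)^n .
$$
Both risks are finite and positive, so their ratio obeys the same lower bound. Now let $\Lambda\to\infty$. ∎

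**Remark.** Some assumption on the prior is necessary. If $f$ is uniform on $\{\pm x^j:0\le j\le n\}$ and $\mu_x$ is uniform on $[0,1]$, one label identifies $f$, so $\mathcal E_{\rm post}=0$. The prior kernel has rank $n+1$, so $\mathcal E_{\rm prior}>0$.

**Remark.** Proposition 1 needs only joint log-concavity of the labels and the test value. The bound therefore persists under covariate shift. It also persists under independent, centered, log-concave label noise, with the noise covariance used as the ridge in Setting 1 and $\mathcal E_{\rm post}$ read as the Bayes risk.

### 3.2 The Sharp Inequality

Two lemmas, proved in Appendix B, reduce (1) to the study of a single law. Let $\mathcal P$ be the set of log-concave laws on $\mathbb R^N$ with $\mathbb EZ=0$ and $\mathbb E[ZY]=0$. On $\mathcal P$ we have $L=\mathbb EZ^2$.

**Lemma 1.** *Every law in $\mathcal P$ is a mixture of laws in $\mathcal P$, each of which is log-affine or supported in a hyperplane.*

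**Lemma 2.** *Among log-affine laws on $\mathbb R^N$, the ratio $L/M$ has a finite maximum, attained by an isotropic law.*

Now consider an isotropic log-affine law $\nu$ with density $p$ and support $\Omega$. The origin is interior to $\Omega$, so the polar set $\Omega^\circ=\{u:u\cdot v\le1\text{ on }\Omega\}$ is compact. At almost every $v\in\partial\Omega$ there is a unique outer unit normal $\mathbf n$. Define
$$
u(v)=\frac{\mathbf n}{v\cdot\mathbf n}\in\Omega^\circ,\qquad a(v)=u_z(v),\qquad d\omega=(v\cdot\mathbf n)\,p\,dS,
$$
where $dS$ is surface area. In spherical coordinates $d\omega=|v|^Np(v)\,d\theta$, so $\omega$ inherits an exponential moment from the exponential decay of $p$. For polynomial or compactly supported smooth fields $\xi$, the divergence theorem gives
$$
\int\xi\cdot u\,d\omega=\mathbb E[\operatorname{div}\xi-c\cdot\xi]. \tag{3}
$$
In particular, $\xi=v$ gives $\omega(\partial\Omega)=N$. Appendix C derives the next lemma from the estimate of Liu, Lu, Sun and Yang.

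**Lemma 3.** *Every isotropic log-affine law satisfies $\int z^2a^2\,d\omega\le1$.*

**Proof of inequality (1).** For $n=0$ we have $L=M$. We proceed by induction on $n$. Let $\nu$ be any isotropic maximizer in Lemma 2, so that $L=1$ and the maximal ratio is $\rho=1/M$. Write $r=z-m(y)$ for the posterior residual. We first show that $\rho\le N$.

*Step 1: the residual on the boundary.* Let $D$ be the interior of the projection of $\Omega$ onto $\mathbb R^n$. Above $D$, the set $\Omega$ has the form $g_-(y)\le z\le g_+(y)$, with $g_-$ convex and $g_+$ concave. Each of these is either continuous or identically infinite on $D$. The conditional density is proportional to $e^{-c_zz}$ on this interval, so $m$ is continuous on $D$.

A boundary point lying above $\partial D$ has a vertical supporting hyperplane, so $a=0$ almost everywhere there. We set $ra=0$ at such points. Elsewhere $ra\ge0$. Integrating along vertical lines gives
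$$
\int ra\,d\omega=\int_D\big[rp\big]_{z=g_-(y)}^{z=g_+(y)}\,dy=\mathbb E[1-c_zr]=1, \tag{4}
$$
where an infinite endpoint contributes zero.

*Step 2: shaving the support.* For small $\varepsilon>0$, define the convex set
$$
\Omega_\varepsilon=\{v:\ u\cdot v\le1-\varepsilon u_z^2\ \text{ for all }u\in\Omega^\circ\}\subseteq\Omega .
$$
It contains every ray from the origin that stays in $\Omega$. For $v\in\partial\Omega$ and $s\ge0$, it contains $sv$ exactly when $s\le s_\varepsilon(v)$, where
$$
\frac1{s_\varepsilon(v)}=\max_{u\in\Omega^\circ}\frac{u\cdot v}{1-\varepsilon u_z^2}.
$$
Thus $0\le1-s_\varepsilon\le C\varepsilon$ uniformly in $v$. If the normal at $v$ is unique, the maximizers $u^\varepsilon$ tend to $u(v)$, and
$$
a(v)^2\le\frac{1-s_\varepsilon(v)}\varepsilon\le(u^\varepsilon_z)^2 .
$$
Hence $(1-s_\varepsilon)/\varepsilon\to a^2$ almost everywhere. In polar coordinates,
$$
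\int_{\Omega\setminus\Omega_\varepsilon}\varphi\,d\nu=\int_{\partial\Omega}\int_{s_\varepsilon(v)}^1\varphi(sv)\,s^{N-1}e^{(1-s)c\cdot v}\,ds\,d\omega(v).
$$
Dominated convergence for polynomials $\varphi$, and Fatou's lemma for $r^2$, now give
$$
\lim_{\varepsilon\to0}\frac1\varepsilon\int_{\Omega\setminus\Omega_\varepsilon}\varphi\,d\nu=\int\varphi a^2d\omega,\qquad
\liminf_{\varepsilon\to0}\frac1\varepsilon\int_{\Omega\setminus\Omega_\varepsilon}r^2d\nu\ge\int r^2a^2d\omega. \tag{5}
$$

*Step 3: using maximality.* Let $\nu_\varepsilon$ be $\nu$ conditioned on $\Omega_\varepsilon$. By (5), its first and second moments differ from those of $\nu$ by $O(\varepsilon)$. The projection of $z$ onto affine functions of $y$ therefore has squared norm $O(\varepsilon^2)$. Since $\nu_\varepsilon$ is log-affine,
$$
\int z^2d\nu_\varepsilon-O(\varepsilon^2)=L(\nu_\varepsilon)\le\rho M(\nu_\varepsilon)\le\rho\int r^2d\nu_\varepsilon .
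$$
The function $z^2-\rho r^2$ has mean zero under $\nu$, so
$$
\int_{\Omega\setminus\Omega_\varepsilon}(\rho r^2-z^2)\,d\nu\le O(\varepsilon^2).
$$
Dividing by $\varepsilon$ and using (5), we find $\rho\int r^2a^2d\omega\le\int z^2a^2d\omega$. Together with (4), Cauchy–Schwarz and Lemma 3, this yields
$$
1=\Big(\int ra\,d\omega\Big)^2\le N\int r^2a^2d\omega\le\frac N\rho\int z^2a^2d\omega\le\frac N\rho. \tag{6}
$$
Thus (1) holds for all log-affine laws.

*Step 4: general laws.* Suppose a log-concave law is supported in a hyperplane. Then either $Z$ is affine in $Y$ and $L=0$, or one coordinate of $Y$ is redundant and $L\le nM$ by induction.

Finally, let $\nu$ be any log-concave law, with regression function $m$. Subtracting the best affine predictor from $Z$, we may assume $\nu\in\mathcal P$. Write $\nu=\int\eta\,d\pi(\eta)$ as in Lemma 1. Then
$$
L(\nu)=\int L(\eta)\,d\pi\le N\int M(\eta)\,d\pi\le N\iint(z-m(y))^2\,d\eta\,d\pi=NM(\nu). \tag{7}
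$$
∎

The equality statement is proved in Appendix A by examining (6) and (7).

### 3.3 Discussion

**Where the gain comes from.** In (2), the posterior has a hard wall on one side, and the position of the wall is a conical function of the labels. A fixed kernel cannot follow this position, whose nonlinear part has variance $n\sigma^2$. The posterior kernel follows it exactly and pays only the remaining $\sigma^2$. Proposition 1 says that the full gain arises in no other way. In particular, the residual must be skewed, so a prior invariant under $f\mapsto-f$ never attains it. The densities $e^{-G}$ are also extremal for the sharp varentropy inequality (see Fradelizi et al., 2016).

**Large gains occur at few sample sizes.** Fix inputs $x_1,\dots,x_k$ with a nonsingular prior kernel matrix. Let $L_n$ and $M_n$ be the errors in predicting $f(x_{n+1})$ from the first $n$ labels. OpenAI (2026b) shows that a log-concave vector in $\mathbb R^k$ with covariance $\Sigma$ has entropy at least $k+\frac12\log\det\Sigma$. Here $\det\Sigma=\prod_{n<k}L_n$, while the chain rule bounds the entropy above by $\frac12\sum_{n<k}\log(2\pi eM_n)$. In the spirit of Bobkov and Madiman (2011), it follows that the geometric mean of the ratios $L_n/M_n$ is at most $2\pi/e$.

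**Location estimation.** Suppose we observe $t\theta+X\in\mathbb R^N$, where $\theta\ne0$ and the log-concave law of $X$ are known. Every translation-equivariant estimator of $t$ has error $Z-g(Y)$ for some $g$, where $Z=\theta\cdot X/|\theta|^2$ and $Y$ is the projection of $X$ onto $\theta^\perp$. By (1), generalized least squares has at most $N$ times the variance of Pitman's estimator. Independent standard exponentials with $\theta=\mathbf 1$ attain this factor.

## 4 Conclusions

Under a centered log-concave prior, adapting the kernel to $n$ labels can divide the risk by any factor below $n+1$, and never by more than $n+1$. At fixed inputs, the largest gain occurs only for exponential laws on cones.

We leave open a version for $k$ test values. With $L$ and $M$ now the $k\times k$ error covariance matrices, we conjecture that $\operatorname{tr}(M^{-1}L)\le n+k$. Proposition 1 is the case $k=1$, and products of our extremizers would give equality.

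## A Equality Proofs

Here we complete the proof of Proposition 1. We use one consequence of polar coordinates: if $V$ has density proportional to $e^{-c\cdot v}$ on a convex cone in $\mathbb R^N$, then $c\cdot V$ is $\mathrm{Gamma}(N)$ and is independent of $V/(c\cdot V)$.

**The laws (2) give equality.** We may assume $\mathbb EY=0$, $\ell=0$ and $\sigma=1$. Then $(Y,Z)$ has density proportional to $e^{-z}$ on the cone $\{z\ge G(y)\}$. Since $Y/Z$ is independent of $Z$ and $\mathbb EY=0$, we have $\mathbb E[Y\mid Z]=0$. Thus $L=\operatorname{Var}Z=N$, whereas $M=\operatorname{Var}W=1$.

**Log-affine extremizers have the form (2).** The affine changes used in the proof of Lemma 2 preserve the family (2), so we may assume isotropy. A log-affine law with $L=NM$ is a maximizer, and (6) applies to it with equality throughout. Hence $ra=1/N$ almost everywhere on $\partial\Omega$.

On the graph of a finite $g_\pm$ we have $1/a=g_\pm-y\cdot\nabla g_\pm$. Therefore
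$$
g_\pm-y\cdot\nabla g_\pm=N(g_\pm-m)\quad\text{almost everywhere on }D. \tag{8}
$$
If both were finite, $\Delta=g_+-g_-$ would satisfy $\Delta-y\cdot\nabla\Delta=N\Delta$. Since $\Delta$ is locally Lipschitz, letting $y\to0$ would give $\Delta(0)=N\Delta(0)$. This is impossible because $\Delta(0)>0$ and $N\ge2$.

After changing the sign of $z$ if necessary, we thus have $g_+=\infty$. Integrability forces $g_-$ to be finite and $c_z>0$, so $m=g_-+1/c_z$. By (8), the convex function $G=c_zg_-+N$ satisfies $y\cdot\nabla G=G$ almost everywhere. It is therefore positively homogeneous on $D$, and it extends to a finite homogeneous convex function on $\mathbb R^n$.

If $D\ne\mathbb R^n$, the part of $\partial\Omega$ above $\partial D$ would have positive area and $a=0$, contradicting $ra=1/N$. So $D=\mathbb R^n$.

With $S=c_zZ+N$, the pair $(Y,S)$ now has density proportional to $e^{-c_y\cdot y-s}$ on the cone $\{s\ge G(y)\}$. As above, $\mathbb EY=0$ implies $\operatorname{Cov}(c_y\cdot Y+S,\,Y)=0$. By isotropy this covariance equals $c_y$, so $c_y=0$. Integrability makes $G$ a gauge, and $S-G(Y)$ is a standard exponential independent of $Y$. This is (2).

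**All extremizers are log-affine.** Let $\nu\in\mathcal P$ satisfy $L=NM>0$. By Step 4 it is not supported in a hyperplane, so it has a density. Equality in (7) shows that $\pi$-almost every component $\eta$ has $L(\eta)=NM(\eta)$ and has $m$ as its regression function.

Components with $L(\eta)=0$ are supported in $\{z=0\}$, so they form a $\pi$-null set. Other components supported in a hyperplane have $L(\eta)<NM(\eta)$, so they do too. Almost every $\eta$ is thus a log-affine extremizer in $\mathcal P$, under which
$$
Z=\sigma\big(G(Y-y_0)+W-N\big),\qquad y_0=\mathbb E_\eta Y.
$$
Its $Y$-marginal has a positive density, so $m(y)=\sigma(G(y-y_0)-n)$ for Lebesgue-almost every $y$. This continuous function has a unique global extremum, located at $y_0$ and equal to $-\sigma n$. Hence $m$ determines $y_0$, $\sigma$ and $G$, and with them $\eta$. Almost all components therefore coincide with $\nu$. ∎

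## B Reduction Proofs

We use some standard facts about log-concave laws in a fixed dimension. The class is weakly closed, and weak convergence within it implies convergence of moments. If the limit has a density, the densities converge almost everywhere (see Cule and Samworth, 2010). Isotropic log-concave densities obey a common bound $C_Ne^{-|v|/C_N}$.

**Proof of Lemma 1.** This is a version of the localization argument of Fradelizi and Guédon (2006). Call $\eta\in\mathcal P$ *splittable* if it is the midpoint of two distinct members of $\mathcal P$.

Fix $\nu\in\mathcal P$. The probability measures $\pi$ on the closed set $\mathcal P$ with barycenter $\nu$ form a nonempty closed family. It is tight by Markov's inequality and the tightness of $\nu$, and so it is compact. Choose continuous functions $|\varphi_j|\le1$ that separate probability measures, and let $\pi$ maximize
$$
\int\sum_j2^{-j}\Big(\int\varphi_j\,d\eta\Big)^2d\pi(\eta).
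$$
The integrand is bounded, continuous and strictly convex in $\eta$. Splittings can be selected measurably by the Jankov–von Neumann theorem. Maximality therefore forces almost every $\eta$ to be unsplittable.

It remains to show that an unsplittable $\eta$ with density $p$ is log-affine. Put the measure $e^{-t}\,dv\,dt$ on the convex set $\{(v,t):e^{-t}\le p(v)\}\subset\mathbb R^{N+1}$. Its $v$-marginal is $\eta$. By the Borsuk–Ulam theorem, some hyperplane bisects the integrals of the $N+1$ functions
$$
1,\quad z,\quad zy_1,\ \dots,\ zy_n .
$$
The normalized $v$-marginals of the two halves are log-concave by Prékopa's theorem. They lie in $\mathcal P$ and average to $\eta$, so both equal $\eta$. The hyperplane thus cannot be parallel to the $t$-axis, and we may write it as $t=\lambda(v)$ with $\lambda$ affine. The upper half has marginal density $\min(p,e^{-\lambda})$, which must equal $p/2$. Hence $p=2e^{-\lambda}$ almost everywhere on its support. ∎

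**Proof of Lemma 2.** Invertible maps of the form $(y,z)\mapsto(Ay+y_0,\ \lambda z+\ell(y))$, with $\ell$ affine, preserve log-affinity and the ratio $L/M$. Any log-affine law can be made isotropic by such a map. It thus suffices to minimize $M$ over isotropic log-affine laws.

A minimizing sequence has a subsequence whose densities $p_j$ converge almost everywhere to an isotropic log-concave density $p$. Each compact subset of the interior of the support of $p$ eventually lies in the convex support of $p_j$, where $\log p_j$ is affine. Hence $p$ is log-affine.

Write $M=\int p_Y(y)\operatorname{Var}(Z\mid Y=y)\,dy$. By dominated convergence in $z$, the integrands converge for almost every $y$ with $p_Y(y)>0$. Fatou's lemma gives $M(p)\le\liminf_jM(p_j)$. Finally, $M(p)>0$ because $p$ is a density on $\mathbb R^N$. ∎

## C The Boundary Estimate

We first state the result we import. Here $A:B=\operatorname{tr}(A^\top B)$.

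**Matrix estimate** (Liu, Lu, Sun and Yang, 2026, Section 3, equations (3.10) and (3.12)). *Let $e^{-U}$ be an isotropic density on $\mathbb R^N$, with $U$ smooth and $\alpha I\preceq H:=\nabla^2U\preceq\beta I$ for some $\alpha,\beta>0$. There is a matrix field $\tau$ with $\beta^{-1}I\preceq\tau\preceq\alpha^{-1}I$ and, for each symmetric matrix $B$, a symmetric matrix field $T$, such that*
$$
\mathbb E[\xi\cdot v]=\mathbb E[D\xi:\tau],\qquad
\mathbb E[\xi\cdot Bv]=\mathbb E[D\xi:T],\qquad
\mathbb E\operatorname{tr}(HT\tau^{-1}T)\le\operatorname{tr}B^2 \tag{9}
$$
*for all vector fields $\xi\in W^{1,2}(e^{-U})$.*

The field $\tau$ is the Stein kernel of the moment map (Cordero-Erausquin and Klartag, 2015; Fathi, 2019). The field $T$ comes from the energy identity and the approximation statement in their Lemmas 3.3 and 3.4. To apply (9), we replace the boundary by a steep smooth wall, a device also used by OpenAI (2026a) and by Liu, Sun and Xiong (2026).

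**Proof of Lemma 3.** Since $C_c^\infty(\mathbb R^N)$ is dense in $L^2(\omega)$, it suffices to prove $(\int\phi za\,d\omega)^2\le\int\phi^2d\omega$ for each $\phi\in C_c^\infty$. Let $\mathbf e$ be the last coordinate vector. By (3), the claim is
$$
\big(\mathbb E[\operatorname{div}(\phi z\mathbf e)-c_z\phi z]\big)^2\le\mathbb E[\operatorname{div}(\phi^2v)-\phi^2c\cdot v]. \tag{10}
$$

*Smoothing the set.* Both sides of (10) are continuous under convergence of the law and of $c$. We may therefore assume that $\Omega=\{b\le0\}$, where $b$ is smooth, $b(0)<0$, and $\nabla^2b$ lies between two positive multiples of $I$.

Indeed, convolve the Lipschitz convex function $\max_{u\in\Omega^\circ}u\cdot v-1$ with an even mollifier of width $1/j$, and add $|v|^2/j$. The resulting sublevel sets lie in $\Omega$ by Jensen's inequality, and they exhaust its interior. Affine maps tending to the identity restore isotropy.

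*Softening the wall.* Fix $s_0>0$ larger than $b$ on a neighborhood of $\operatorname{supp}\phi$. For $q\ge1$, let $\Theta_q$ be smooth and convex, equal to $e^{qs}$ for $s\le s_0$, and affine for $s\ge s_0+1$. Put
$$
w=\Theta_q(b),\qquad U=c\cdot v+w+\text{const}.
$$
For each $q$, the Hessian $H=\nabla^2w$ lies between two positive multiples of $I$. As $q\to\infty$, we have $e^{-w}\to\mathbf 1_\Omega$ almost everywhere, with $e^{-w}\le e^{-b}$. So the densities $e^{-U}$ converge to $p$, together with their moments.

We again restore isotropy by affine maps tending to the identity, and suppress the resulting dependence of $b$ and $c$ on $q$. From now on expectations refer to $e^{-U}$, and constants $C$ do not depend on $q$.

*Applying the estimate.* On $\operatorname{supp}\phi$,
$$
H=\frac{\nabla w\nabla w^\top}{w}+qw\nabla^2b .
$$
For $\chi\in\{\phi,\phi^2\}$ and a unit vector $\theta$, it follows that
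$$
\begin{aligned}
\big|\theta^\top(\nabla^2(\chi w)-\chi H)\theta\big|
&\le C|\theta\cdot\nabla w|+Cw\\
&\le q^{-1/2}\frac{(\theta\cdot\nabla w)^2}{w}+Cq^{1/2}w
\le Cq^{-1/2}\,\theta^\top H\theta .
\end{aligned}\tag{11}
$$
Off $\operatorname{supp}\phi$ the left side vanishes.

Let $F=\phi w$. By (11), $\nabla^2F=H^{1/2}(\phi I+R)H^{1/2}$ with $\|R\|_{\rm op}\le Cq^{-1/2}$. Using (11) again with $\chi=\phi^2$,
$$
\nabla^2F\,H^{-1}\nabla^2F\preceq\phi^2H+Cq^{-1/2}H\preceq\nabla^2(\phi^2w)+Cq^{-1/2}H .
$$
Apply (9) with $B=\mathbf e\mathbf e^\top$ and $\xi=\nabla F$. Since
$$
\nabla^2F:T=(H^{-1/2}\nabla^2F\,\tau^{1/2}):(H^{1/2}T\tau^{-1/2}),
$$
Cauchy–Schwarz gives
$$
\big(\mathbb E[z\,\partial_zF]\big)^2\le\mathbb E\big[\tau:\nabla^2F\,H^{-1}\nabla^2F\big]\le\mathbb E[v\cdot\nabla(\phi^2w)]+CNq^{-1/2}. \tag{12}
$$
The last step uses the first identity in (9), which also gives $\mathbb E[\tau:H]=\mathbb E[v\cdot\nabla U]=N$.

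*Passing to the limit.* Because $\nabla w=\nabla U-c$, integration by parts yields
$$
\mathbb E[\xi\cdot\nabla(\chi w)]=\mathbb E[\operatorname{div}(\chi\xi)-\chi\,c\cdot\xi]+\mathbb E[w\,\xi\cdot\nabla\chi].
$$
The final term tends to zero, since $\chi$ has compact support and $we^{-w}$ is bounded and tends to zero almost everywhere. Taking $(\chi,\xi)=(\phi,z\mathbf e)$ and $(\phi^2,v)$, we see that (12) becomes (10) as $q\to\infty$. ∎
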